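# Tight Lower Bounds on the Total Variation Distance Between Equally Weighted Mixtures of $k$ Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the means of two equally weighted mixtures of $k$ standard Gaussians are at matching distance at least $\delta$. How small can their total variation distance be? We show that the answer is
$$\exp\Big(-\Theta\Big(\log k+k\log\Big(1+\frac{\log^2k}{k\delta^2}\Big)\Big)\Big)$$
for every $k$, $\delta$ and dimension, with no separation or boundedness assumption. For constant $\delta$ this is quasi-polynomial in $k$, and in dimension $o(\log k)$ we find the exact constant in the exponent. On the line, we also determine how the answer depends on the rank of the displaced mean, and which power of $\delta$ belongs to each ordering of the means.

## 1 Introduction

For $k\ge2$ and a list $\mu=(\mu_1,\dots,\mu_k)$ of points in $\mathbb R^d$, possibly with repetitions, let
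$$f_\mu=\frac1k\sum_{i=1}^k\mathcal N(\mu_i,I).$$
Any shared covariance $\Sigma$ reduces to this case through the map $x\mapsto\Sigma^{-1/2}x$. We compare the total variation (TV) distance of two mixtures with the matching distance of their means:
$$\|f_\mu-f_\nu\|_{\mathsf{TV}}=\frac12\int|f_\mu-f_\nu|,\qquad \Delta(\mu,\nu)=\min_{\pi\in S_k}\max_i\|\mu_i-\nu_{\pi(i)}\|.$$
A lower bound on the first in terms of the second turns a density estimate into an estimate of every mean.

Davies, Mazumdar, Pal and Rashtchian [3] proved such bounds for $k=2$. Their bounds hold for arbitrary means in any dimension, and give TV distance $\Omega(\min(1,\Delta^2))$. On the line they found that the order of the four means matters: the bound becomes linear in $\Delta$ unless one pair is nested in the other.

With many components a new question appears. A displaced mean carries weight only $1/k$, and all the other means can be arranged to conceal it. We ask how well it can be concealed, and how this depends on its position among the others.

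### 1.1 Results

Throughout, $c$ and $C$ are positive absolute constants, and
$$Q=\frac{\log^2k}{\delta^2},\qquad \mathcal E(x)=\log k+k\log\Big(1+\frac xk\Big).$$
Let $\tau_d(k,\delta)$ be the infimum of $\|f_\mu-f_\nu\|_{\mathsf{TV}}$ over all lists in $\mathbb R^d$ with $\Delta(\mu,\nu)\ge\delta$. Our main result determines its logarithm up to an absolute constant factor.

**Theorem 1.** *For all $k\ge2$, $d\ge1$ and $\delta>0$,*
$$e^{-C\mathcal E(Q)}\le\tau_d(k,\delta)\le e^{-c\,\mathcal E(Q)}.$$

There are three regimes.

| Range of $\delta$ | $\tau_d(k,\delta)$ |
|---|---|
| $\delta\ge\sqrt{\log k}$ | $k^{-\Theta(1)}$ |
| $\log k/\sqrt k\le\delta\le\sqrt{\log k}$ | $k^{-\Theta(\log k/\delta^2)}$ |
| $\delta\le\log k/\sqrt k$ | $\big(\delta\sqrt k/(2\log k)\big)^{\Theta(k)}$ |

Consequently, $\tilde O(d)\,e^{C\mathcal E(Q)}$ samples suffice to estimate all the means within $\delta$. One learns the density within $\tau_d/3$ using [1], and outputs any $f_\nu$ within $\tau_d/3$ of the estimate. A two-point test at matching distance $3\delta$ shows that $\Omega(e^{c\mathcal E(Q)})$ samples are necessary.

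In the middle regime and in low dimension, we obtain the exact exponent.

**Theorem 2.** *Let $k\to\infty$ with $d=o(\log k)$, $\delta=o(\sqrt{\log k})$ and $\delta\sqrt k/\log k\to\infty$. Then*
$$\tau_d(k,\delta)=\exp\Big(-(2+o(1))\frac{\log^2k}{\delta^2}\Big).$$

When $d=1$ we sort both lists increasingly, so that $\Delta=\max_j|\mu_j-\nu_j|$. Let $\tau^{(j)}(k,\delta)$ be the infimum of the TV distance subject to $|\mu_j-\nu_j|\ge\delta$. By reflection, it suffices to consider the first half of the list.

**Theorem 3.** *Let $1\le j\le(k+1)/2$ and $\delta>0$. Put $J=j+\log k$ and $Q_j=\min\{Q,(QJ^2)^{1/3}\}$. Then*
$$e^{-C\mathcal E(Q_j)}\le\tau^{(j)}(k,\delta)\le e^{-c\,\mathcal E(Q_j)}.$$

Thus, for $C\log k\le E\le k$, TV distance $e^{-E}$ determines the median mean to within $\Theta(\log k/E^{1/2})$, and the smallest mean to within $\Theta(\log^2k/E^{3/2})$.

An *ordering* $\omega$ specifies how $2k$ distinct means are interleaved on the line. It determines the signs of $\nu_1-\mu_1,\dots,\nu_k-\mu_k$, and a *run* is a maximal block of equal consecutive signs. Let $\tau_\omega(\delta)$ be the infimum of the TV distance over pairs with ordering $\omega$ and $\Delta\ge\delta$.

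**Theorem 4.** *If $\omega$ has $r$ runs and $0<\delta\le1$, then*
$$\frac1k\Big(\frac{c\delta}{\sqrt r}\Big)^r\le\tau_\omega(\delta)\le\frac1k\big(6\sqrt r\,\delta\big)^r.$$

For $k=2$, the nested orderings have two runs and the others have one. This is the dichotomy found in [3].

### 1.2 Related Work

For bounded means and arbitrary weights, Heinrich and Kahn [5], Wu and Yang [15], and Doss, Wu, Yang and Zhou [4] control parameter distances by statistical distances. The resulting lower bounds are powers $\delta^{\Theta(k)}$, which are exponentially small in $k$ when $\delta$ is a small constant. Nguyen, Le, Rinaldo and Ho [11] study how separation affects such inequalities. For equal weights and fixed $k$, the worst-case exponent $k$ appears in work of Hundrieser, Manole, Litskevich and Munk [6]. Theorem 4 refines it to each ordering.

Stronger bounds are known when the means within each mixture are separated. Regev and Vijayaraghavan [13] show that separation of order $\sqrt{\log k}$ is the threshold for polynomial sample complexity in high dimension. Qiao, Guruganesh, Rawat, Dubey and Zaheer [12] use Fourier methods to handle smaller separation in low dimension. Theorem 1 needs neither separation nor low dimension. To our knowledge, the quasi-polynomial regime was not known in this generality.

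Krishnamurthy, Mazumdar, McGregor and Pal [8] prove the lower bound $k^{-1}\exp(-O(\delta^{-2/3}))$ for distinct sets of means in $\delta\mathbb Z$, using a theorem of Borwein and Erdélyi [2]. The difficulty of removing the lattice is one motivation given in [3]. Since $Q_1\le C(\log^2k/\delta)^{2/3}$, Theorem 3 shows that the exponent $2/3$ survives for the smallest mean. For central means it becomes $2$.

### 1.3 Tightness of the TV Distance Bounds

Place $j-1$ common means at $0$ and $k-j$ common means at $\delta$, and take $\mu_j=0$, $\nu_j=\delta$. This gives
$$\tau^{(j)}(k,\delta)\le\min(1,\delta)/k.\tag{1}$$
Much closer pairs come from the following construction.

**Lemma 5.** *There are constants $c_0,k_0>0$ with the following property. If $k\ge k_0$, $j\le(k+1)/2$ and $n$ is an integer with $\log k\le n\le c_0k$, then there are sorted lists $\mu,\nu\in[-1,1]^k$ with equal power sums of degrees $1,\dots,n$ and*
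$$\nu_j-\mu_j\ge c\,\min(J,n)\,\frac{\log k}{n^2}.$$

Appendix A proves this lemma and the upper bounds in all four theorems. All the examples lie on a line.

### 1.4 Preliminaries

Write $\varepsilon=\|f_\mu-f_\nu\|_{\mathsf{TV}}$. The letters $Z,Z'$ denote independent standard Gaussians, and $\varphi$ is their density. Let $\alpha$ be the signed measure with mass $1/k$ at each $\mu_i$ and $-1/k$ at each $\nu_i$. We list these points as $x_1,\dots,x_{2k}$, with masses $a_i=\pm1/k$.

The characteristic function of $\alpha$ is $C_\alpha(t)=\sum_ia_ie^{\mathrm i\langle t,x_i\rangle}$. That of $f_\mu-f_\nu$ is $e^{-\|t\|^2/2}C_\alpha(t)$, so, as in [8, 3],
$$|C_\alpha(t)|\le2\min\big(1,\ \varepsilon e^{\|t\|^2/2}\big).\tag{2}$$

We use three classical facts.

* **Turán–Nazarov inequality** [10]. If $p(u)=\sum_{l=1}^nc_le^{\mathrm i\xi_lu}$ with real $\xi_l$, and $W$ is a subset of positive measure of an interval $I$, then $\sup_I|p|\le(C|I|/|W|)^{n-1}\sup_W|p|$.
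* **Bernstein's growth bound.** If a polynomial of degree at most $n$ satisfies $|p|\le1$ on $[-1,1]$, then $|p(\cosh\zeta)|\le e^{n|\operatorname{Re}\zeta|}$ for all $\zeta\in\mathbb C$.
* **Bernstein's approximation bound** [14, Theorem 8.2]. An entire function bounded by $M$ on $\{\cosh\zeta:|\operatorname{Re}\zeta|\le u\}$ is within $2Me^{-nu}/(e^u-1)$ of a polynomial of degree at most $n$ on $[-1,1]$.

**Organization.** Section 2 outlines the arguments. Sections 3 and 4 prove the lower bounds on the line and in $\mathbb R^d$. Section 4 does not depend on Section 3.

## 2 Technical Overview

On the line we work with the counting function
$$N(x)=\#\{i:\mu_i\le x\}-\#\{i:\nu_i\le x\}.$$
A displaced mean gives an interval of length $\delta$ on which $|N|\ge1$, while $|N|\le k$ everywhere. The classical window $\cos(T\sqrt{x^2-\delta^2/4})$ of van der Maas [9] has bandwidth $T$. It is bounded by $1$ outside such an interval and reaches $\cosh(T\delta/2)$ inside it. Frequencies up to $T\approx2\log k/\delta$ therefore detect the displacement, and (2) charges $e^{T^2/2}$ for using them. Near an end of the list, $N$ has few sign changes on one side. Matching those signs gives a cheaper test function.

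In high dimension, projecting onto one line can shrink distances by a power of $k$. We instead average $|C_\alpha|^2$ over Gaussian frequencies, obtaining a bounded analytic function $K$ of their variance. Hall's theorem shows that $K$ is large at a fine scale, and a rank argument bounds it by a power of $\varepsilon$ at a coarse scale. Harmonic measure connects the two scales.

For the constructions, duality gives a real-valued function with many vanishing moments that equals $1$ on an interval. We round it to an integer-valued function with the same moments and read the means off its jumps.

## 3 Lower Bounds for One-Dimensional Mixtures

The function $N$ has compact support, and $N*\varphi$ is $k$ times the difference of the two distribution functions. Hence $|N*\varphi|\le k\varepsilon$. If $|\mu_j-\nu_j|\ge\delta$, we may exchange the mixtures and translate so that
$$I=(-\delta/2,\delta/2)\subseteq(\mu_j,\nu_j),\qquad N\ge1\text{ on }I.\tag{3}$$

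**Lemma 6.** *If $H$ is entire and $|H(z)|\le Ae^{|z|^2/8}$, then $\big|\int N(x)H(x)e^{-x^2/4}dx\big|\le11Ak\varepsilon$.*

*Proof.* The function $F(z)=H(z)e^{-z^2/4}$ satisfies $|F(x+\mathrm iy)|\le Ae^{-x^2/8+3y^2/8}$. So $G(x)=\mathbb EF(x+\mathrm iZ)$ satisfies $|G(x)|\le2Ae^{-x^2/8}$, and $\|G\|_1\le11A$. The mean value property gives $G*\varphi(x)=\mathbb EF(x+Z'+\mathrm iZ)=F(x)$. Therefore $\int NF=\int(N*\varphi)G$, and the bound follows. ∎

*Proof of the lower bound in Theorem 4.* The function $N$ is the sum of the signed indicators of the intervals between $\mu_i$ and $\nu_i$. Since the lists are sorted, intervals of opposite signs are disjoint and appear in the order of their indices. Thus $N$ changes sign $r-1$ times.

Assume (3). There are points $z_1,\dots,z_{r-1}\notin I$ such that $H(x)=\prod_i(1-x/z_i)$ satisfies $NH\ge0$ almost everywhere. For $|x|\le\delta/4$ we have $H(x)\ge2^{1-r}$, so the integral in Lemma 6 is at least $c\delta2^{-r}$. Also
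$$|H(z)|\le(1+2|z|/\delta)^{r-1}\le(C\sqrt r/\delta)^{r-1}e^{|z|^2/8}.$$
Lemma 6 now gives the claim. ∎

The next lemma is the main step towards Theorem 3.

**Lemma 7.** *If $|\mu_j-\nu_j|\ge\delta$, $Q\ge J$ and $Q_j\le2k$, then $\varepsilon\ge e^{-CQ_j}$.*

*Proof.* Assume (3). The hypotheses give $Q_j=(J\log k/\delta)^{2/3}\ge J$ and $k^{-3}\le\delta\le\sqrt{\log k}$. Put
$$D=\frac{\delta J}{\log k},\qquad b=\frac{\log k}{6J},\qquad y=\sqrt{1+x/D},\qquad w(x)=-\cos\pi y.$$
The function $w$ is entire. It takes values in $[-1,1]$ on $[-D,\infty)$, and increases to $-1$ on $(-\infty,-D]$.

Each maximal interval of $\{x<-D:N(x)<0\}$ starts at one of $\nu_1,\dots,\nu_{j-1}$. Let $z_1,\dots,z_s\le-D$ be the endpoints of these intervals, so $s\le2j$. Define $H=H_1H_2$, where
$$H_1(x)=\prod_{i=1}^s\frac{w(x)-w(z_i)}{1-w(z_i)},\qquad H_2(x)=\chi(y-1)\chi(y+1),$$
and $\chi(u)=2+\cos\big(240J\sqrt{u^2-b^2}\big)$. The function $\chi$ is even and entire. Hence $H_2$ is even in $y$, and so is entire in $x$.

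We estimate $NH$ on three regions.

* **$x<-D$.** Here $y$ is imaginary, so $H_2=|\chi(y-1)|^2\ge0$. The factor $H_1$ has the sign of $\prod_i(x-z_i)$. Thus $NH\ge0$.
* **$x\ge-D$ and $|y-1|\ge b$.** Here $0\le H_1\le1$ and $1\le H_2\le9$, so $|NH|\le9k$.
* **$x\ge-D$ and $|y-1|<b$.** Here $|x|<3Db=\delta/2$, so $N\ge1$ and $H\ge0$.

The part of the last region where $|y-1|\le b/2$ has length $2Db=\delta/3$. On it, $H_2\ge\frac12e^{120Jb}=\frac12k^{20}$ and $e^{-x^2/4}\ge1/k$. Each factor of $H_1$ is at least
$$(1+w)/2=\cos^2(\pi(y-1)/2)\ge e^{-2b^2},$$
so $H_1\ge e^{-4jb^2}\ge1/k$. Altogether,
$$\int NHe^{-x^2/4}dx\ge\frac{\delta k^{18}}6-18\sqrt\pi\,k\ge1.$$

For complex arguments, each factor of $H_1$ has modulus at most $2e^{\pi|y|}$, and $|\chi(u)|\le3e^{240J(|u|+1)}$. By Young's inequality,
$$\log|H(z)|\le CJ\big(1+\sqrt{|z|/D}\big)\le C'\big(J+(J^2/D)^{2/3}\big)+|z|^2/8.$$
Since $(J^2/D)^{2/3}=Q_j\ge J\ge\log k$, Lemma 6 finishes the proof. ∎

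*Proof of the lower bound in Theorem 3.* If $Q\le J$, then $Q_j=Q$ and Theorem 1 applies. If $Q>J$ and $Q_j\le2k$, Lemma 7 applies, and $Q_j\le C\mathcal E(Q_j)$.

In the remaining case, multiply all the means by $L=(Q_j/2k)^{3/2}>1$. The new pair satisfies the hypotheses of Lemma 7 with $Q_j$ replaced by $2k$, so its TV distance is at least $e^{-Ck}$. Lemma 11 below then gives $\log(1/\varepsilon)\le Ck\log(CL)\le C'\mathcal E(Q_j)$. ∎

## 4 Lower Bounds for $d$-Dimensional Mixtures

Suppose that $\Delta(\mu,\nu)\ge\delta$. The bipartite graph joining $i$ to $l$ when $\|\mu_i-\nu_l\|<\delta$ has no perfect matching. By Hall's theorem, there are index sets $S,S'$ with $|S|+|S'|\ge k+1$ such that $\|\mu_i-\nu_l\|\ge\delta$ for all $i\in S$ and $l\in S'$. Every $F:\mathbb R^d\to[0,1]$ therefore satisfies
$$\int F\,d\alpha\ge\frac1k-\max_{i\in S}\big(1-F(\mu_i)\big)-\max_{l\in S'}F(\nu_l).\tag{4}$$

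Define $\varepsilon_L=\|f_{L\mu}-f_{L\nu}\|_{\mathsf{TV}}$ and
$$K(\lambda)=\sum_{i,l}a_ia_le^{-\lambda\|x_i-x_l\|^2}.$$
The function $K$ is entire, and $|K|\le4$ on $\operatorname{Re}\lambda\ge0$. For $\lambda\ge0$ we have $K(\lambda)=\mathbb E|C_\alpha(\sqrt{2\lambda}Z)|^2$.

We twice use that an operator of rank at most $2k$ has trace norm at most $\sqrt{2k}$ times its Hilbert–Schmidt norm. The first use follows a standard argument from quantum state discrimination.

**Lemma 8.** *For all $L>0$, $\varepsilon_L^2\le2kK(L^2/4)$.*

*Proof.* Let $\psi_i\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(x_i,L^{-2}I)$. Then $\langle\psi_i,\psi_l\rangle^2=e^{-L^2\|x_i-x_l\|^2/4}$. The operator $B=\sum_ia_i\,\psi_i\otimes\psi_i$ has rank at most $2k$ and squared Hilbert–Schmidt norm $K(L^2/4)$. For any measurable set $U$, multiplication by $1_U$ is a contraction, so
$$\sum_ia_i\,\mathcal N(x_i,L^{-2}I)(U)=\operatorname{tr}(1_UB)\le\sqrt{2kK(L^2/4)}.$$
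The supremum of the left side over $U$ is $\varepsilon_L$. ∎

**Lemma 9.** *If $\lambda\ge8\log k/\delta^2$, then $K(\lambda)\ge1/(8k^3)$.*

*Proof.* Put $L^2=4\lambda$. Let $U$ be the set of points closer to $\{\mu_i:i\in S\}$ than to $\{\nu_l:l\in S'\}$, and let $F(x)=\Pr(x+Z/L\in U)$. A union bound over bisecting hyperplanes shows that both maxima in (4) are at most $ke^{-L^2\delta^2/8}\le k^{-3}$. Hence $\varepsilon_L\ge1/(2k)$, and Lemma 8 applies. ∎

We next bound $K$ from above, with no dependence on the dimension or on the spread of the means.

**Lemma 10.** *If $0<\lambda\le1/16$, then $K(\lambda)\le12k\,\varepsilon^{\lambda/2}$.*

*Proof.* Since $\sum|a_l|=2$, it suffices to prove $|\sum_ia_ie^{-\lambda\|x_i-x\|^2}|\le6k\varepsilon^{\lambda/2}$ for each $x$. Translate so that $x=0$. Put $\rho=\sqrt{\log(1/\varepsilon)}$ and
$$W=\{z:\langle z,x_i\rangle\le\rho\|x_i\|\text{ for all }i\},\qquad w_i=\mathcal N(x_i,2I)(W).$$
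Gaussian tail bounds give
$$w_i\le e^{-(\|x_i\|-\rho)_+^2/4},\qquad1-w_i\le2k\,e^{-(\rho-\|x_i\|)_+^2/4}.$$
Using $(u+v)^2\le2u^2+2v^2$ and $\lambda\le1/16$, we deduce
$$w_ie^{2\lambda\|x_i\|^2}\le e^{\rho^2/4}=\varepsilon^{-1/4},\qquad(1-w_i)e^{-\lambda\|x_i\|^2}\le2k\varepsilon^{\lambda/2}.\tag{5}$$

If $X\sim\mathcal N(x_i,I)$ is independent of $Z$, then $X+Z$ and $X-Z$ are independent with law $\mathcal N(x_i,2I)$. Restrict to the event $X+Z\in W$, and add noise to $X-Z$ to raise its variance to $\sigma^2=1/(2\lambda)$. These operations do not increase the $L^1$ norm of a signed measure. Therefore
$$\Big\|\sum_ia_iw_i\,\mathcal N(x_i,\sigma^2I)\Big\|_1\le2\varepsilon.$$

Let $\ell_i$ be the density of $\mathcal N(x_i,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$, and let $g=\sum_ia_iw_i\ell_i$. In the $L^p$ spaces of $\mathcal N(0,\sigma^2I)$,
$$\langle\ell_i,\ell_l\rangle=e^{2\lambda\langle x_i,x_l\rangle},\qquad\|\ell_i\|_3=e^{2\lambda\|x_i\|^2}.$$
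We have shown that $\|g\|_1\le2\varepsilon$, and (5) gives $\|g\|_3\le2\varepsilon^{-1/4}$. By Hölder's inequality,
$$\|g\|_2\le\|g\|_1^{1/4}\|g\|_3^{3/4}\le2\varepsilon^{1/16}.$$

The kernel $e^{\lambda\langle x,y\rangle}$ is positive semidefinite, so there are Hilbert space vectors with $\langle e_x,e_y\rangle=e^{\lambda\langle x,y\rangle}$. The operator $\sum_ia_iw_i\,e_{x_i}\otimes e_{-x_i}$ has rank at most $2k$ and Hilbert–Schmidt norm $\|g\|_2$. Bounding its trace gives
$$\Big|\sum_ia_iw_ie^{-\lambda\|x_i\|^2}\Big|\le2\sqrt{2k}\,\varepsilon^{1/16}\le2k\varepsilon^{\lambda/2}.$$
By (5), removing the factors $w_i$ changes the sum by at most $4k\varepsilon^{\lambda/2}$. ∎

**Lemma 11.** *For $\lambda\ge1/32$ and $L\ge1$,*
$$K(\lambda)\le(C\lambda)^{2k}\varepsilon^{1/64},\qquad\varepsilon_L\le(CL)^{2k}\varepsilon^{1/128}.$$

*Proof.* Fix $Z$ and let $p(u)=C_\alpha(uZ)$, an exponential sum with at most $2k$ terms. Let $A$ be the average of $|p|^2$ over $[1/4,1/\sqrt8]$. On at least half of this interval, $|p|^2\le2A$. The Turán–Nazarov inequality on $[0,2\sqrt{2\lambda}]$ gives $|p(\sqrt{2\lambda})|^2\le(C\lambda)^{2k}A$.

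By Lemma 10, $\mathbb EA\le\max_{[1/32,1/16]}K\le12k\varepsilon^{1/64}$. Taking expectations and enlarging $C$ proves the first bound. The second follows from Lemma 8. ∎

### 4.1 Proof of the Lower Bound in Theorem 1

For $s>0$, let $M(s)=\frac14\max_{[s,2s]}K\in(0,1]$ and
$$v(z)=\int_1^2\log\Big|\frac{z+st}{z-st}\Big|\,dt.$$
On the closed right half-plane, $v$ is continuous and bounded. It is harmonic off $[s,2s]$ and vanishes on the imaginary axis. On $[s,2s]$ it is at most $\log(8e)<4$. For real $\lambda>2s$ we have $v(\lambda)\ge\int_1^2(2st/\lambda)\,dt=3s/\lambda$.

The function $\log|K/4|-\frac14v\log M(s)$ is subharmonic and bounded above on the half-plane slit along $[s,2s]$. It is nonpositive on the slit and on the imaginary axis. By the Phragmén–Lindelöf principle, it is nonpositive throughout. Hence
$$\log\frac1{M(s)}\le\frac{2\lambda}s\log\frac4{K(\lambda)}\qquad(\lambda>2s).$$
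Take $\lambda=2s+8\log k/\delta^2$. Lemma 9 gives
$$\log\frac1{M(s)}\le C\Big(\log k+\frac Qs\Big).\tag{6}$$

**Case 1 ($Q\le k$).** Take $s=1/32$. Lemma 10 gives $M(s)\le3k\varepsilon^{1/64}$. So (6) yields $\log(1/\varepsilon)\le C(\log k+Q)\le C'\mathcal E(Q)$.

**Case 2 ($Q>k$).** Take $s=Q/k$. Lemma 11 gives $M(s)\le(Cs)^{2k}\varepsilon^{1/64}$. So (6) yields $\log(1/\varepsilon)\le Ck\log(CQ/k)\le C'\mathcal E(Q)$. ∎

### 4.2 Proof of the Lower Bound in Theorem 2

Fix $\theta\in(0,1/2)$ and put
$$h=\frac\delta2,\qquad T=\frac{(1+4\theta)\log k}h,\qquad\rho=\frac{8h}{\theta\sqrt{\log k}}.$$
Let $\gamma$ be the density of $\mathcal N(0,\rho^2I)$, and let $\kappa(x)=\cos\big(T\sqrt{\|x\|^2-h^2}\big)\gamma(x)$.

The function $\kappa$ is positive on the ball $\|x\|<h$, and its $L^1$ norm outside this ball is at most $1$. Since $d=o(\log k)$, we have $\Pr(\rho\|Z\|\le\theta h)\to1$. For large $k$, the integral $M$ of $\kappa$ over the ball therefore satisfies
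$$M\ge\tfrac14e^{(1-\theta)Th}\ge\tfrac14k^{1+\theta}.$$

Let $U$ be the union of the open balls of radius $h$ around the $\mu_i$ with $i\in S$. Then $1_U*\kappa$ is uniformly within $1$ of $MF$, where $F$ takes values in $[0,1]$ and makes both maxima in (4) zero. Hence $\int_U\kappa*\alpha\ge M/k-2\ge1$. By Cauchy–Schwarz and Plancherel,
$$1\le|U|\int|\hat\kappa(t)|^2|C_\alpha(t)|^2\,dt,\qquad\hat\kappa(t)=\int\kappa(x)e^{\mathrm i\langle t,x\rangle}dx.\tag{7}$$

Every complex vector $w$ satisfies $\big|\operatorname{Im}\sqrt{\sum w_i^2}\big|\le\|\operatorname{Im}w\|$. Applying this to $w=(x+\mathrm iy,\mathrm ih)$ gives
$$|\kappa(x+\mathrm iy)|\le\gamma(x)\exp\big(Th+T\|y\|+\|y\|^2/(2\rho^2)\big).$$
Shift the contour to $y=\rho^2(\|t\|-T)_+\,t/\|t\|$. Since $e^{Th}\le k^3$, we obtain
$$|\hat\kappa(t)|^2\le k^6e^{-\rho^2(\|t\|-T)_+^2}.$$

The unit ball has volume at most $(C/d)^{d/2}$, so $|U|\le k(Ch^2/d)^{d/2}$. Also $(C\log k/d)^d=k^{o(1)}$. We split (7) at $\|t\|=T'=(1+\theta)T$.

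For $\|t\|>T'$, we have $\|t\|-T\ge\theta\|t\|/2$ and $h\|t\|\ge\log k$. Thus $|\hat\kappa(t)|^2\le k^{-2}e^{-8h^2\|t\|^2/\log k}$, and this region contributes at most $k^{-1+o(1)}$. By (2), the region $\|t\|\le T'$ contributes at most $k^{7+o(1)}\varepsilon^2e^{T'^2}$. Therefore
$$\log(1/\varepsilon)\le2(1+\theta)^2(1+4\theta)^2Q+O(\log k).$$
Since $\log k=o(Q)$ and $\theta$ is arbitrary, the bound follows. ∎

## 5 Conclusion and Open Questions

We determined, up to constants in the exponent, how well an equally weighted Gaussian mixture can conceal a displaced mean. At this precision, additional dimensions do not help. On the line, extreme means are much harder to conceal than central ones, and the number of runs decides the power of $\delta$.

Two finer questions remain. We do not know whether the constant $2$ in Theorem 2 persists when $d$ is of order $\log k$ or larger. We also do not know the exact exponents at the transition scales $\delta\asymp\sqrt{\log k}$ and $\delta\asymp\log k/\sqrt k$.

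## A Missing Proofs from Section 1.3

We write $\operatorname{Var}$ for the variation of a function, taken right-continuous, and $\|m\|$ for the total absolute mass of a signed measure.

A compactly supported integer-valued step function $N$ with variation $2k'$ is the counting function of two lists of $k'$ means. The $\mu_i$ sit at its upward jumps and the $\nu_i$ at its downward jumps, with multiplicity. Their power sums agree through degree $n$ exactly when $N$ is orthogonal to the polynomials of degree less than $n$.

If $N=1$ on an open interval, and $i$ of the $\nu$'s lie to its left, then $\mu_{i+1}$ and $\nu_{i+1}$ lie on opposite sides of that interval. Common means can be added outside the interval without changing $N$.

**Lemma 12.** *If $\alpha$ is supported in $[-R,R]$ and annihilates the polynomials of degree less than $n$, then $\varepsilon\le\|\alpha\|(3R/\sqrt n)^n$.*

*Proof.* We may assume $3R<\sqrt n$. Cauchy–Schwarz and the Hermite expansion, as in [15], give
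$$(2\varepsilon)^2\le\int\frac{(\alpha*\varphi)^2}\varphi=\sum_{l\ge n}\frac{(\int x^ld\alpha)^2}{l!}\le2\|\alpha\|^2\frac{R^{2n}}{n!}.$$
Now use $n!\ge(n/e)^n$. ∎

The rounding step is the classical argument for Markov's moment problem [7].

**Lemma 13.** *Let $N^*$ be compactly supported and piecewise linear with $O(n)$ pieces, possibly with jumps. Suppose it is integer-valued outside a union $W$ of at most two bounded intervals. Then there is an integer-valued step function $N$ that equals $N^*$ outside $W$ and has the same moments of degree less than $n$. On every interval, $\operatorname{Var}N\le\operatorname{Var}N^*+O(n)$.*

*Proof.* The vectors $(\int_Wb(x)x^ldx)_{l=0}^n$, for measurable $b:W\to[0,1]$, form a compact convex set. Start from the vector of $N^*-\lfloor N^*\rfloor$ and increase its last coordinate as far as possible within this set. Let $b$ represent the resulting boundary point.

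A supporting hyperplane gives a nonzero polynomial $p$ of degree at most $n$ such that $b$ maximizes $\int_Wpb$. Hence $b=1_{W\cap\{p>0\}}$ almost everywhere, and this function has variation $O(n)$. Take $N=\lfloor N^*\rfloor+b$. Taking the floor adds at most $1$ to the variation on each linear piece and at each jump. ∎

We use two further observations. First, suppose a linear functional on polynomials of degree at most $n$ is bounded by $A_1\sup_{W_1}|p|+A_2\sup_{W_2}|p|$, where $W_1,W_2$ are disjoint compact sets. By Hahn–Banach, it is integration against $m_1+m_2$, with $m_i$ supported in $W_i$ and $\|m_i\|\le A_i$. Carathéodory's theorem, applied to the positive and negative parts, lets us take measures with $O(n)$ atoms. We call this *duality*.

Second, for $0<\beta<1$, Bernstein's growth bound gives
$$\sup_{[0,\beta^2]}|p|\le\Big(\frac{1+\beta}{1-\beta}\Big)^{\deg p}\sup_{[\beta^2,1]}|p|.\tag{8}$$

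### Proof of Lemma 5

**Step 1: a local configuration.** Let $q\ge\log k$ be an integer and put $\beta=\log k/(8q)$. If $\deg p\le q$, then $p(x)p(-x)$ is a polynomial of degree at most $q$ in $x^2$. By (8),
$$p(0)^2\le k^{1/3}\sup_{[-1,-\beta]}|p|\cdot\sup_{[\beta,1]}|p|.$$
Therefore $|p(0)|\le\sup_{[-1,-\beta]}|p|+k^{1/3}\sup_{[\beta,1]}|p|$. Duality represents $p(0)$ by measures $m_-$ and $m_+$ on these two intervals, with $\|m_-\|\le1$ and $\|m_+\|\le k^{1/3}$.

Put $I=(-\beta/2,\beta/2)$ and $N^*=1_I-(m_-+m_+)*1_I$. This function equals $1$ on $I$ and is orthogonal to polynomials of degree at most $q$. Its variation on $(-\infty,0]$ is at most $3$. Apply Lemma 13 with $q$ in place of $n$ and $W=[-2,2]\setminus I$. We obtain an integer-valued $N_1$ with the following properties, where $C_1$ is an absolute constant:

* It is supported in $[-2,2]$ and equals $1$ on $I$.
* The measure $dN_1$ annihilates polynomials of degree at most $q$.
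* Its variation is $O(q+k^{1/3})$, and it has at most $C_1q$ downward unit jumps to the left of $I$.

Choose $q=\min(n,\lfloor(j-1)/C_1\rfloor)$ if this number is at least $\log k$. Otherwise take $q=0$, $I=(-1,1)$ and $N_1=1_I$, which has the same three properties. With $\bar q=q+\log k$, in both cases
$$c\min(J,n)\le\bar q\le2n,\qquad|I|\ge\frac{\log k}{8\bar q}.$$

**Step 2: cancelling the remaining moments on the right.** Put $R=(18n/\bar q)^2\ge81$. Let $p$ have degree at most $n$, with $|p|\le1$ on $[2,2+R]$. Since $|\cosh\zeta-1|\ge(\operatorname{Re}\zeta)^2/2$, Bernstein's growth bound gives
$$|p(z)|\le e^{6n/\sqrt R}=e^{\bar q/3}\qquad(|z|\le6).$$
By Cauchy's estimates, $p$ is within $e^{\bar q/3-q}$ of its degree-$q$ Taylor polynomial on $[-2,2]$. Consequently
$$\Big|\int p\,dN_1\Big|\le\operatorname{Var}(N_1)\,k^{1/3}e^{-2q/3}=O(k^{2/3}).$$

Duality gives a measure $m$ on $[2,2+R]$ with $\|m\|=O(k^{2/3})$ and the same moments as $dN_1$ through degree $n$. In particular, $m$ has total mass zero. Apply Lemma 13 to $-m((-\infty,x])$ with $W=[2,2+R]$, and call the result $N_2$.

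The sum $N=N_1+N_2$ is integer-valued, equals $1$ on $I$, and is orthogonal to polynomials of degree less than $n$. Its variation is $O(n+k^{2/3})$. For suitable $c_0$ and $k_0$, it therefore describes lists of at most $k/2$ means, with at most $j-1$ of the $\nu$'s to the left of $I$.

Add common means at $-2$ until that count is exactly $j-1$. This is possible because $j-1\le k/2$. Fill both lists to length $k$ with common means at $2+R$, and divide all the means by $2R$. Then
$$\nu_j-\mu_j\ge\frac{|I|}{2R}\ge\frac{c\,\bar q\log k}{n^2}.\qquad∎$$

### Proof of the Upper Bounds in Theorems 1 and 3

For $k$ below any absolute constant, (1) proves the bound in Theorem 3, so assume $k$ is large. Multiply the lists of Lemma 5 by $R=C\delta n^2/(\min(J,n)\log k)$, so that $\nu_j-\mu_j\ge\delta$. If $n\le Q_j$, then
$$\frac{R^2}n=C^2\max\Big(\frac nQ,\frac{n^3}{QJ^2}\Big)\le\frac{C^2n}{Q_j}.$$
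Lemma 12 gives $\tau^{(j)}(k,\delta)\le(C_2n/Q_j)^{n/2}$ for an absolute constant $C_2\ge1$.

Choose $n=\lfloor\min(c_0k,\,Q_j/(2C_2))\rfloor$. If $n\ge\log k$, this bound is at most $\exp(-ck\log(1+Q_j/k))$, and together with (1) it proves Theorem 3. If $n<\log k$, then $Q_j=O(\log k)$ and (1) alone suffices.

For Theorem 1, take $j=\lceil k/2\rceil$. Then $Q_j/k\ge\frac12\min\{Q/k,(Q/k)^{1/3}\}$, so $\mathcal E(Q_j)\ge c\,\mathcal E(Q)$. Placing the means on a line in $\mathbb R^d$ preserves both distances. ∎

### Proof of the Upper Bound in Theorem 2

Fix $\theta\in(0,1/2)$. Let $n=\lfloor ck\rfloor$ for a small constant $c$, and put
$$\beta=\frac{(1-\theta)\log k}n,\qquad B=\Big(\frac{1+\beta}{1-\beta}\Big)^{n/2}=(1+o(1))k^{1-\theta}.$$
Suppose that $\deg p\le n$ and $|p|\le1$ on $\{\beta\le|x|\le1\}$. Applying (8) to the squares of the even and odd parts of $p$ gives $|p|\le2B$ on $[-\beta,\beta]$. Duality therefore represents $\int_{-\beta}^\beta p$ by a measure $m$ on $\{\beta\le|x|\le1\}$ with $\|m\|\le4\beta B$.

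Convolve $1_{[-\beta,\beta]}-m$ with the uniform density on $[-\theta\beta,\theta\beta]$. The result is orthogonal to polynomials of degree at most $n$, and it equals $1$ on $I=\{|x|<(1-\theta)\beta\}$. Its variation is at most $6B/\theta=o(k)$.

Round it by Lemma 13 on $[-1-\beta,1+\beta]\setminus I$. For small $c$ this gives lists of at most $k$ means, which we pad with common means at $1$. Rescale so that $I$ has length $\delta$. Now $\Delta\ge\delta$, the power sums agree through degree $n$, and the means lie in $[-R,R]$ with
$$R=(1+o(1))\frac{\delta n}{2(1-\theta)^2\log k}.$$

Put $T=2(1-\theta)^3\log k/\delta$, so that $TR=(1-\theta+o(1))n$. Fix $u>0$ with $(1-\theta/2)\sinh u<u$. Bernstein's approximation bound, applied to $e^{\mathrm itRx}$, gives
$$|C_\alpha(t)|\le\frac{4e^{TR\sinh u-nu}}{e^u-1}\le e^{-c_\theta k}\qquad(|t|\le T)$$
for some $c_\theta>0$ and all large $k$. By Fourier inversion, $\|f_\mu-f_\nu\|_\infty=O(e^{-c_\theta k}+e^{-T^2/2})$.

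Each mixture has mass at most $2e^{-T^2/2}$ outside $[-R-T,R+T]$, and $R+T=O(k)$. Since $\log k=o(T^2)$ and $T^2=o(k)$, we conclude that
$$\log(1/\varepsilon)\ge(1-o(1))\frac{T^2}2=\big(2(1-\theta)^6-o(1)\big)Q.$$
Letting $\theta\to0$ completes the proof. ∎

### Proof of the Upper Bound in Theorem 4

Let $R=r\delta$ and $t_l=-R\cos(l\pi/r)$ for $0\le l\le r$. The runs divide the ordering $\omega$ into $r$ consecutive blocks, each with equally many $\mu$'s and $\nu$'s. Place the first mean of block $l$ at $t_{l-1}$ and its other means at $t_l$. This configuration is a limit of configurations with ordering $\omega$, and it has $\Delta\ge\max_l(t_l-t_{l-1})\ge2\delta$.

Its counting function satisfies $N(R\cos u)=\pm\operatorname{sign}\sin(ru)$ for almost every $u\in(0,\pi)$. The sine series of this function has no frequency below $r$. So $N$ is orthogonal to polynomials of degree less than $r-1$, and $\alpha$ annihilates those of degree less than $r$. Finally, $\|\alpha\|=2r/k$. Lemma 12 and continuity give
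$$\tau_\omega(\delta)\le\frac{2r}k\big(3\sqrt r\,\delta\big)^r\le\frac1k\big(6\sqrt r\,\delta\big)^r.\qquad∎$$
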